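\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{result}[thm]{Result}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{exa}[thm]{Example}

\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\owp}{\mathsf{1WP}}
\newcommand{\rpq}{\mathsf{RPQ}}
\newcommand{\phoml}{\mathsf{PHom_L}}
\newcommand{\pqe}{\mathsf{PQE}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gsize}[1]{\|#1\|}

\title{Strongly Connected Subgraphs and the Approximability\\ of Path Queries on Probabilistic Graphs}
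\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The probability of a labelled path query admits a combined FPRAS on acyclic probabilistic graphs, and conditionally does not on arbitrary ones. Amarilli, van Bremen, Gaspard and Meel, who proved both facts, asked how far beyond DAGs their algorithm extends, and proposed bounded DAG-width as a candidate.

We show that the answer depends on the number $s(H)$ of strongly connected edge sets of the instance $H$. A combined FPRAS exists on every class of graphs where $s(H)$ is polynomial in the size of $H$. On every other class that is closed under subdivision, provenance requires DNNF circuits of superpolynomial size. On such a class, assuming a non-uniform, almost-everywhere form of the Exponential Time Hypothesis, no polynomial-time algorithm even achieves ratio $2^{n^{1-\epsilon}}$, already with two labels and all probabilities equal to $1/2$. For regular path queries, with the query and signature given as input, the same criterion applies to all classes, with no closure condition. We also show that, unless $\RP=\NP$, path queries have no FPRAS on graphs of treewidth two that are one edge away from being acyclic. This rules out DAG-width.
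\end{abstract}

\section{Introduction}

In a \emph{probabilistic graph}, each labelled edge is present with its own probability, independently of the others. \emph{Probabilistic query evaluation} asks how likely the resulting graph is to satisfy a Boolean query. The exact answer is $\#\mathsf{P}$-hard to compute for many fixed queries~\cite{DS12}. When the query is part of the input, Amarilli, Monet and Senellart~\cite{AMS17} showed that hardness arises already for path queries on polytrees.

One may instead ask for a \emph{combined FPRAS}, that is, a multiplicative approximation scheme that is polynomial in both the query and the instance. Amarilli, van Bremen, Gaspard and Meel~\cite{ABGM25} studied this question for several classes of queries and instances. In the labelled setting they found just one way in which approximation helps: \emph{one-way path queries}, which ask for a walk spelling a given word, admit a combined FPRAS on DAGs~\cite[Proposition~3.1]{ABGM25}. The proof compiles the provenance of the query and applies the counting algorithm of Arenas et al.~\cite{ACJR21}. On arbitrary graphs there is no FPRAS unless $\RP=\NP$~\cite[Proposition~3.3]{ABGM25}.

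The first open question in~\cite[Section~8]{ABGM25} is whether this algorithm, and its corollary for two-terminal reliability, can handle instances with cycles. Bounded DAG-width~\cite{BDHKO12} is suggested there as a possible condition. For two-terminal reliability, Feng, Fu and Guo~\cite{FFG26} have since given an FPRAS on all directed graphs. For path queries the question has, to our knowledge, remained open. Other work on restricted instances of which we are aware concerns exact evaluation and treewidth, either for fixed queries~\cite{ABS16} or for constraints on path lengths~\cite{AMS26}.

\paragraph*{Main Results.}
We answer the question for every instance class that is closed under subdividing edges. All six instance classes of~\cite{ABGM25} have this property. Let $s(H)$ be the number of sets of edges of $H$ that form a strongly connected graph, counting the empty set. Thus $s(H)=1$ exactly when $H$ is a DAG. Call a class \emph{tame} if $s(H)$ is polynomially bounded in the size of $H$ on that class.

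\begin{result}[Proposition~\ref{prop:upper} and Theorem~\ref{thm:hard}]
Let $\Hmc$ be a class of digraphs. If $\Hmc$ is tame, then labelled one-way path queries admit a combined FPRAS on $\Hmc$. Suppose instead that $\Hmc$ is not tame and is closed under subdivision. Then, assuming the non-uniform, almost-everywhere Exponential Time Hypothesis (Hypothesis~\ref{hyp:eth}), they have no polynomial-time approximation with ratio $2^{n^{1-\epsilon}}$ on $\Hmc$ for any $\epsilon>0$. This holds even with two labels and all probabilities equal to $1/2$.
\end{result}

Here $n$ is the total size of the query and the instance. When all probabilities are $1/2$, ratio $2^n$ is trivial, because the answer is either $0$ or at least $2^{-n}$ and it is easy to tell which. So every such class lies at one of two extremes.

For provenance circuits we need no complexity assumption, and we obtain a bound for each individual graph. The lower bounds of~\cite[Section~5]{ABGM25} hold for specially constructed families of instances.

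\begin{result}[Propositions~\ref{prop:upper} and~\ref{prop:dnnf}]
There are constants $c,\delta>0$ such that the following holds for every digraph $H$ with $m$ edges. On every labelled subdivision $H'$ of $H$, the provenance of every one-way path query $G$ has a DNNF of size $\poly(s(H),\gsize{G},\gsize{H'})$. For some two-label subdivision and some such query, both of size at most $(m+1)^c$, every DNNF has size at least $s(H)^{\delta}/(m+1)^c$.
\end{result}

The lower bounds rest on a structure theorem (Proposition~\ref{prop:spider}). Every digraph contains a \emph{spider}: a strongly connected body with disjoint legs, each of which can be extended step by step independently of the others. The number of ways to extend the legs is at least $(s(H)/m)^{1/12}$. A path query can read each leg as a counter, which lets us encode any 3-CNF with $\Omega(\log s(H))-O(\log m)$ variables.

\paragraph*{Consequences.}
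For explicit classes, the usual assumption $\RP\neq\NP$ is enough. In particular, a single backward edge destroys approximability.

\begin{result}[Corollary~\ref{cor:oneedge}]
Unless $\RP=\NP$, one-way path queries have no combined FPRAS on graphs of treewidth two and degree three that become acyclic when one edge is deleted. These graphs have DAG-width at most two. Two labels and probability $1/2$ on all edges suffice.
\end{result}

This also answers, for the hardness of one-way path queries, the question of~\cite{ABGM25} about the unweighted setting. On the positive side, the FPRAS does extend to some classes with unboundedly many cycles in one component. For example, it covers subdivisions of bidirected paths, although it conditionally cannot cover subdivisions of bidirected cycles (Table~\ref{tab:classes}).

Closure under subdivision cannot be dropped for one-way path queries (Example~\ref{exa:star}). It can be dropped for \emph{regular path queries} (RPQs).

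\begin{result}[Theorem~\ref{thm:rpq}]
Let $\Hmc$ be any class of digraphs, and let the RPQ and the signature be part of the input. Provenance on $\Hmc$ has polynomial-size DNNFs if and only if $\Hmc$ is tame. Under Hypothesis~\ref{hyp:eth}, there is a combined FPRAS on $\Hmc$ if and only if $\Hmc$ is tame.
\end{result}

\paragraph*{Paper Structure.}
Section~\ref{sec:prelim} gives definitions and the results that we import. We prove the upper bound in Section~\ref{sec:upper} and the structure theorem in Section~\ref{sec:spiders}. Sections~\ref{sec:hard} and~\ref{sec:dnnf} derive the lower bounds for approximation and for DNNFs. Section~\ref{sec:cons} treats concrete classes, Section~\ref{sec:rpq} treats RPQs, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Graphs and Queries.}
A \emph{digraph} $H=(V,E)$ has a non-empty edge set $E\subseteq V\times V$ and no isolated vertices. Loops are allowed. Its size is $\gsize{H}=|E|$, and throughout the paper $m$ denotes $\gsize{H}$. A \emph{subdivision} of $H$ replaces edges by directed paths with fresh inner vertices. Walks are directed, may repeat edges, and may have length zero. Logarithms are in base two.

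A \emph{labelled graph} is a digraph with one label on each edge, taken from a finite signature. A \emph{one-way path query} ($\owp$) is a non-empty word $G$, whose size $\gsize{G}$ is its length. A set of edges \emph{satisfies} $G$ if it contains a walk whose labels spell $G$. An \emph{RPQ} $Q$ is given by a nondeterministic finite automaton without empty transitions, of size $\gsize{Q}$, and it is satisfied if some walk spells an accepted word. Every $\owp$ is thus an RPQ.

Let $\Hmc$ be a class of digraphs. The input to $\phoml(\owp,\Hmc)$ consists of a signature, a $\owp$, and a labelling of a digraph in $\Hmc$ with a rational probability on each edge. The output is the probability that the query is satisfied when edges are kept independently with these probabilities. The problem $\pqe(\rpq,\Hmc)$ is the same with an RPQ in place of the $\owp$.

\paragraph*{Strong Sets.}
A \emph{strong set} is a non-empty set of edges which, with its endpoints, forms a strongly connected graph. We write $s(H)$ for one plus the number of strong sets of $H$. Subdivision does not change this number. A class $\Hmc$ is \emph{tame} if there is a constant $c$ such that $s(H)\le(\gsize{H}+1)^c$ for all $H\in\Hmc$. A \emph{piece} of $H$ is a strongly connected subgraph: either a single vertex without edges, or a strong set with its endpoints.

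\paragraph*{Approximation.}
An \emph{FPRAS} runs in time polynomial in the input length and in $1/\epsilon$, and with probability at least $3/4$ it is correct to within a factor $1\pm\epsilon$. An \emph{$\alpha(n)$-approximation} runs in randomized polynomial time, and with probability at least $3/4$ it returns a value in $[y/\alpha(n),\,y\,\alpha(n)]$, where $y$ is the correct answer. For two-label $\owp$ inputs with probabilities $1/2$ we take $n=\gsize{G}+\gsize{H}$. For RPQs, $n$ is the length of the input in bits.

A 3-CNF has distinct clauses, each with one to three literals. An arbitrary class may be undecidable, and it may contain hard graphs of only a sparse set of sizes. We therefore use the following form of the hypothesis of Impagliazzo and Paturi~\cite{IP01}.

\begin{hyp}[Non-uniform, almost-everywhere ETH]\label{hyp:eth}
There is $\delta>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{\delta N}$ decides satisfiability of 3-CNFs on $N$ variables.
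\end{hyp}

\paragraph*{Provenance and Circuits.}
The \emph{provenance} of a query on a labelled graph is the Boolean function, with one variable per edge, that is true on the edge sets satisfying the query. A \emph{DNNF}~\cite{D01} is a circuit of $\land$-gates and $\lor$-gates over literals and constants, in which the inputs of each $\land$-gate mention disjoint sets of variables. Its size is its number of gates and wires. Replacing variables by constants turns a DNNF into a DNNF that is no larger.

Meel and de Colnet~\cite[Theorem~2]{MC26} give an FPRAS for counting the satisfying assignments of a DNNF. We use a weighted version, derived in Appendix~\ref{apx:weights} by a routine argument.

\begin{thm}\label{thm:wmc}
There is an FPRAS for the probability that a given negation-free DNNF is true, when its variables are independent and have given rational probabilities.
\end{thm}

We also use a strongly exponential lower bound, of the kind first proved by Bova, Capelli, Mengel and Slivovsky~\cite{BCMS14}.

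\begin{thm}[\cite{BCMS14,ACMS20}]\label{thm:cnf}
There is $\delta_0>0$ such that, for all sufficiently large $N$, some monotone 2-CNF on at most $N$ variables has no DNNF of size less than $2^{\delta_0N}$.
\end{thm}

Indeed, DNNFs for monotone CNFs of bounded arity and degree have size exponential in the treewidth~\cite[Corollary~8.5]{ACMS20}. Cubic expanders exist on every large even number of vertices~\cite{B88}, and they have linear treewidth~\cite{GM09}.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
Subdivisions of graphs whose \dots & $s(H)$ & Status\\\hline
strong components are trivial (DAGs) & $1$ & FPRAS~\cite{ABGM25}\\
strong components are bidirected trees with $O(1)$ leaves & $m^{O(1)}$ & FPRAS\\
strong components have $O(\log m)$ more edges than vertices & $m^{O(1)}$ & FPRAS\\\hline
cycles all share one edge & up to $2^{\Omega(m)}$ & hard\\
strong components are bidirected cycles & up to $2^{\Omega(m)}$ & hard\\
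strong components are bidirected stars & up to $2^{\Omega(m)}$ & hard
\end{tabular}
\caption{Examples for $\phoml(\owp,\Hmc)$, proved in Section~\ref{sec:cons}. ``Hard'' means that there is no $2^{n^{1-\epsilon}}$-approximation unless $\RP=\NP$, even with two labels and all probabilities $1/2$.}\label{tab:classes}
\end{table}

\section{Approximation on Tame Classes}\label{sec:upper}

We prove the upper bound directly for RPQs.

\begin{prop}\label{prop:upper}
Given a labelled graph $H$ and an RPQ $Q$, we can compute a negation-free DNNF for the provenance in time $\poly(s(H),\gsize{H},\gsize{Q})$. Hence $\pqe(\rpq,\Hmc)$ and $\phoml(\owp,\Hmc)$ admit an FPRAS for every tame class $\Hmc$.
\end{prop}

We cannot simply guess which edges a match uses in each strong component of $H$. A bidirected path has only quadratically many strong sets, but a walk from one end to the other may use any subset of the backward edges. Instead, we guess the strong components of the match itself, one at a time. To keep the circuit decomposable, we need a small family of orders that prevents these guesses from overlapping.

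A \emph{frame} is a triple $f=(S,u,v)$, where $S$ is a piece and $u,v\in V(S)$. For $w\in V(S)$, let $\rk_f(w)$ be the number of edges that lie both on every walk from $u$ to $v$ in $S$ and on every walk from $u$ to $w$ in $S$. For pieces $C,C'$ whose vertices are in $S$, write $C<_fC'$ if every vertex of $C$ has smaller rank than every vertex of $C'$.

Consider a walk from $u$ to $v$, and let $T$ be the subgraph that it forms. The walk visits the strong components $C_0,\dots,C_k$ of $T$ one after the other. The remaining edges of $T$ are $e_1,\dots,e_k$, where $e_i$ goes from $C_{i-1}$ to $C_i$.

\begin{lem}\label{lem:frame}
If the walk stays in one strong component of $H$, then $C_0<_f\dots<_fC_k$ for some frame $f=(S,u,v)$ with $T\subseteq S$.
\end{lem}

\begin{proof}
We grow a graph $S\supseteq T$ whose vertices have levels, the vertices of $C_i$ having level $i$. We maintain an index $j$ such that:
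\begin{itemize}
\item the vertices of level at least $j$ induce a strongly connected subgraph of $S$;
\item the vertices of level less than $j$ are those of $C_0,\dots,C_{j-1}$;
\item the only edges of $S$ along which the level increases are $e_1,\dots,e_k$.
\end{itemize}
Start with $S=T$ and $j=k$. While $j>0$, take a shortest path in $H$ from the vertices of level at least $j$ to those of level less than $j$. It ends in some $C_{j'}$ with $j'<j$, and its inner vertices are new. Add it to $S$, give level $j'$ to its inner vertices, and replace $j$ by $j'$. The three properties are preserved, so in the end $S$ is a piece.

Let $w\in V(C_{i-1})$ and $w'\in V(C_i)$. By the third property, $e_i$ lies on every walk in $S$ from $u$ to $v$ or to $w'$. Some walk from $u$ to $w$ avoids it. So $e_i$ is counted in $\rk_f(w')$ but not in $\rk_f(w)$.

Now let $e$ be any edge counted in $\rk_f(w)$. It lies on a walk from $u$ to $w$ in $T$, so its endpoints are in $C_0,\dots,C_{i-1}$. Hence walks from $w'$ to $v$ in $T$ avoid $e$. If some walk from $u$ to $w'$ in $S$ avoided $e$, we could extend it to a walk from $u$ to $v$ avoiding $e$, which is impossible. So $e$ is counted in $\rk_f(w')$ too, and $\rk_f(w)<\rk_f(w')$.
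\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first list the strong sets. Start from the strong components of $H$ that have an edge. For each listed set $S$ and each $e\in S$, add to the list the strong components of $S\setminus\{e\}$ that have an edge. Any strong set $S'\subsetneq S$ lies in one of these, for $e\in S\setminus S'$. So we find all strong sets in time $\poly(s(H),m)$.

Fix a topological order on the strong components of $H$. A \emph{block} is a pair $(C,f)$, where $f=(S,u,v)$ is a frame and $C$ is a piece with $V(C)\subseteq V(S)$. Put $(C,f)\prec(C',f')$ if $C$ lies in an earlier strong component of $H$ than $C'$, or if $f=f'$ and $C<_fC'$. This is a strict partial order, and the pieces of comparable blocks are vertex-disjoint.

For each block $(C,f)$, vertex $x\in V(C)$ and automaton state $q$, create a gate $g(C,f,x,q)$. It is the conjunction of all edges of $C$ and of one $\lor$-gate, which has the following inputs:
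\begin{itemize}
\item the constant $1$, if some walk in $C$ starting at $x$ can take the automaton from $q$ to a final state;
\item $e\land g(C',f',x',q')$, whenever $(C,f)\prec(C',f')$, the edge $e=(y,x')$ has $y\in V(C)$ and $x'\in V(C')$, and some walk in $C$ from $x$ to $y$, followed by $e$, can take the automaton from $q$ to $q'$.
\end{itemize}
The output is the disjunction of the gates $g(C,f,x,q)$ with $q$ initial. The conditions above are reachability tests in a product graph, so the time bound holds.

Every edge mentioned below $g(C',f',x',q')$ has its source in the piece of a block $\succeq(C',f')$, and thus outside $C$. The edge $e$ has its source in $C$ but is not an edge of $C$. So the circuit is a DNNF.

If the output is true, then concatenating the walks in the definition gives a match. Conversely, take a match, cut it at the edges between strong components of $H$, and apply Lemma~\ref{lem:frame} to each part. The strong components of the match then form an increasing sequence of blocks, which makes the output true. The FPRAS follows from Theorem~\ref{thm:wmc}.
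\end{proof}

\section{Finding a Large Spider}\label{sec:spiders}

We now show that a digraph can have many strong sets for essentially one reason.

\begin{defi}
A \emph{spider} in $H$ consists of a piece $B$, the \emph{body}, and of $d\ge0$ \emph{legs}. Leg $i$ is a chain
\[
\emptyset=L_{i,0}\subsetneq L_{i,1}\subsetneq\dots\subsetneq L_{i,\ell_i}\qquad(\ell_i\ge1)
\]
of sets of edges not in $B$, such that adding any $L_{i,h}$ to $B$ gives a strongly connected graph. Distinct legs share no edge, and no vertex outside $B$. The \emph{volume} of the spider is $\prod_i(\ell_i+1)$.
\end{defi}

Choosing one set from each leg and adding the edges of $B$ gives a set counted by $s(H)$. So the volume is at most $s(H)$. The converse holds up to a polynomial.

\begin{prop}\label{prop:spider}
Given $H$, we can compute in polynomial time a spider of volume at least $(s(H)/m)^{1/12}$.
\end{prop}

\begin{proof}
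If $H$ is acyclic, take a single vertex and no legs. Otherwise, for a vertex $r$ on a cycle, let $s_r$ be one plus the number of strong sets that touch $r$. There are at most $m$ such vertices, so $s_r\ge s(H)/m$ for one of them. It is thus enough to find a spider of volume at least $s_r^{1/12}$ for each $r$. Fix $r$, and let $H_0=(V_0,E_0)$ be its strong component.

\emph{Handles.}
Call $X\subseteq E_0$ \emph{cyclic} if it is a union of directed cycles, possibly of none. A \emph{handle} is the complement in $E_0$ of a maximal cyclic proper subset of $E_0$. To list the handles, compute for each edge the largest cyclic set that avoids it, keep the maximal sets, and take complements.

\begin{clm}\label{clm:handles}
A cyclic set is determined by the handles from which it is disjoint. For each handle $D$, the connected components of $H_0-D$ are strongly connected, and contracting them turns $D$ into one directed cycle, possibly a loop.
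\end{clm}

\begin{proof}
We use the classical correspondence between cyclic sets and the cone of non-negative circulations on $H_0$ (see, e.g.,~\cite{GZ83}). The supports of such circulations are exactly the cyclic sets. So the faces of the cone are in inclusion-preserving bijection with the cyclic sets: the face for $X$ consists of the circulations supported in $X$. Since $X$ carries a circulation that is positive on all of $X$, this face has the dimension of the cycle space of $X$. That dimension is $|X|-|V_0|+c(X)$, where $c(X)$ counts the connected components of $(V_0,X)$.

The facets correspond to the complements of handles, and a face is determined by the facets containing it. This gives the first statement. A facet has codimension one, so $c(E_0\setminus D)=|D|$. These components are strongly connected because $E_0\setminus D$ is cyclic. Contracting them leaves a strongly connected multigraph with $|D|$ vertices and $|D|$ edges, which must be a cycle.
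\end{proof}

It follows that a closed walk uses all or none of the edges of a handle. Hence distinct handles are disjoint: if $D$ meets $D'$, then the cyclic set $E_0\setminus D'$ misses all of $D$, so $D\subseteq D'$, and symmetrically.

Let $R(D)$ be the component of $H_0-D$ containing $r$. Let $P(D)$ and $U(D)$ be the sets of edges and of vertices of $H_0$ that are not in $R(D)$. By Claim~\ref{clm:handles}, exactly one edge of $P(D)$ has its source in $R(D)$, and exactly one has its target there. Both are in $D$. Call that source $u_D$ and that target $v_D$. Going once around $D$, and touring each other component on the way, gives a walk from $u_D$ to $v_D$ with edge set $P(D)$.

Write $D'<D$ if $D'\neq D$ and $D'\subseteq P(D)$.

\begin{clm}\label{clm:forest}
If $D'<D$ then $P(D')\subsetneq P(D)$. If $D$ and $D'$ are distinct and incomparable, then all edges of $P(D)$ and their endpoints lie in $R(D')$.
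\end{clm}

\begin{proof}
Suppose that $D'<D$. Then $R(D)$ avoids $D'$ and contains $r$, so it is a subgraph of $R(D')$. The edge of $D$ with source $u_D$ is not in $D'$, so it also belongs to $R(D')$. This proves the first statement.

If $D$ and $D'$ are incomparable, then some edge of $D'$ is in $R(D)$. It lies on a cycle of $R(D)$, so all of $D'$ is in $R(D)$. Symmetrically, $D$ is in $R(D')$. Now $P(D)$ is connected, avoids $D'$ and contains $D$, so it lies in $R(D')$.
\end{proof}

Thus $<$ is a strict partial order, and incomparable handles have disjoint sets $P(\cdot)$. In particular, two handles above a common handle are comparable. So the order is a forest, with its maximal elements as roots.

\emph{Counting.}
Let $S$ be empty or a strong set touching $r$. If $S$ avoids $D$, then it lies in $R(D)$, so it avoids all handles below $D$. By Claim~\ref{clm:handles}, $S$ is therefore determined by the maximal handles that it avoids. These form an antichain, so $s_r$ is at most the number of antichains.

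Cut the forest just below each node that has at least two children. It falls into chains, which we call \emph{strands}. If there are $t$ leaves, there are fewer than $2t$ strands. For any two strands, either one lies entirely below the other, or no element of one is comparable to an element of the other.

Let $\Pi$ be the maximum of $\prod_\sigma(|\sigma|+1)$ over all sets of pairwise incomparable strands $\sigma$. An optimal set can be found by dynamic programming on the forest. The strands of the leaves show that $\Pi\ge2^t$. An antichain is specified by the set of strands that it meets and by one element in each of them. Hence
\[
s_r\le 2^{2t}\,\Pi\le\Pi^3.
\]

\emph{The body.}
Let $\sigma_1,\dots,\sigma_k$ attain $\Pi$, and let $D_i$ be the top of $\sigma_i$. We can remove any one set $P(D_i)$ and keep a strongly connected graph, but perhaps not all of them at once.

Form a multigraph $H^\circ$ from $H_0$ by deleting each $P(D_i)$ and $U(D_i)$ and adding an edge $e_i$ from $u_{D_i}$ to $v_{D_i}$. By Claim~\ref{clm:forest}, these replacements do not interfere with each other. Each $H^\circ-e_i$ is strongly connected. Indeed, any two of its vertices are joined by a walk in $R(D_i)$, and each passage of this walk through some $P(D_j)$ can be replaced by $e_j$.

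Now double every edge of $H^\circ$ other than the $e_i$. The result stays strongly connected after the deletion of any one edge. Edmonds' branching theorem~\cite{E73} states that if every non-empty vertex set avoiding $r$ is entered by at least two edges, then there are two edge-disjoint spanning out-arborescences rooted at $r$. They can be found in polynomial time~\cite{L76}. Call them $O_1,O_2$, and let $I_1,I_2$ be two edge-disjoint spanning in-arborescences rooted at $r$, obtained symmetrically.

Each $e_i$ is missed by some $O_a$ and by some $I_b$. So for one of the four pairs $(a,b)$, the set $J=\{i: e_i\notin O_a\cup I_b\}$ satisfies
\[
\prod_{i\in J}(|\sigma_i|+1)\ge\Pi^{1/4}\ge s_r^{1/12}.
\]
Deleting all $e_i$ with $i\in J$ leaves $H^\circ$ strongly connected, because $O_a\cup I_b$ survives. Let $B$ be $H_0$ without the sets $P(D_i)$ and $U(D_i)$ for $i\in J$. It arises from that multigraph by putting $P(D_j)$ back in place of each remaining $e_j$. So $B$ is a piece.

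\emph{The legs.}
For $i\in J$, write $\sigma_i$ as $D^1>\dots>D^\ell$, so that $D^1=D_i$. Set $L_{i,h}=P(D^1)\setminus P(D^{h+1})$ for $h<\ell$, and $L_{i,\ell}=P(D^1)$. By Claim~\ref{clm:forest}, this chain is strictly increasing, and distinct legs share no edge and no vertex outside $B$.

An edge $e\in L_{i,h}$ lies on a closed walk through $r$ in $R(D^{h+1})$, or in $H_0$ if $h=\ell$. The passage of this walk through $P(D^1)$ that contains $e$ stays in $L_{i,h}$. It leads from $u_{D_i}$ to $v_{D_i}$, both of which are in $B$. So adding $L_{i,h}$ to $B$ gives a strongly connected graph, and we have a spider of the required volume.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

The aim of this section is the following theorem.

\begin{thm}\label{thm:hard}
Let $\Hmc$ be closed under subdivision and not tame, and let $\epsilon>0$. Under Hypothesis~\ref{hyp:eth}, $\phoml(\owp,\Hmc)$ has no $2^{n^{1-\epsilon}}$-approximation, even with two labels and all probabilities equal to $1/2$. If graphs $H_k\in\Hmc$ with $s(H_k)\ge2^k$ can be constructed in time $\poly(k)$, then the assumption $\RP\neq\NP$ suffices.
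\end{thm}

Define the \emph{capacity} of $H$ as
\[
\kappa(H)=\Big\lfloor \tfrac1{48}\log s(H)-6\log(m+1)\Big\rfloor .
\]
Note that $\kappa(H)\le m$. Fix $H$ with $\kappa(H)\ge1$, and the spider given by Proposition~\ref{prop:spider}. Its volume exceeds $(m+1)^{23}$, so it has more than $23$ legs. We set aside $19$ of them as \emph{reserved} legs. The others are \emph{active}, and we number them $1,\dots,d$ so that $\ell_1\ge\dots\ge\ell_d$.

The \emph{layers} are the sets $L_{i,h}\setminus L_{i,h-1}$ for active legs $i$ and $1\le h\le\ell_i$. There are at most $m$ of them, and we \emph{mark} one edge in each. A \emph{profile} is a tuple $x\in\prod_{i\le d}\{0,\dots,\ell_i\}$, and its \emph{weight} is $\sum_ix_i$. The profile of a set $X$ of edges has $x_i=\max\{h:L_{i,h}\subseteq X\}$. In a subdivision of $H$, we identify each $L_{i,h}$ and each layer with the set of edges that subdivide it.

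\paragraph*{From 3-CNFs to Profiles.}
A \emph{threshold formula} is a conjunction of clauses, each a disjunction of one to six literals $[x_i\ge h]$ with $1\le h\le\ell_i$. Following a standard idea for lower bounds under ETH~\cite{CHKX06}, we pack many Boolean variables into one number. Since threshold formulas are monotone, we store each number twice, in complementary form.

For $1\le j\le\lfloor d/2\rfloor$, put $b_j=\lfloor\log(\ell_{2j}+1)\rfloor$ and $A_j=2^{b_j}-1$. Let $A=\sum_jA_j$. We have $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and the legs are sorted, so
\[
\sum_jb_j\ \ge\ \frac14\sum_{i=2}^d\log(\ell_i+1)\ \ge\ \frac14\Big(\frac1{12}\log\frac{s(H)}m-20\log(m+1)\Big)\ \ge\ \kappa(H).
\]
Let $\phi$ be a 3-CNF on at most $\kappa(H)$ variables. Add unused variables until there are $\sum_jb_j$, and split them into \emph{groups} of sizes $b_j$. An assignment is then a tuple $\bar a=(a_j)_j$ with $0\le a_j\le A_j$. Its profile $x^{\bar a}$ has $x_{2j-1}=a_j$ and $x_{2j}=A_j-a_j$ for each $j$, and $x_d=0$ if $d$ is odd.

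\begin{lem}\label{lem:formula}
We can compute in time $\poly(m)$ a threshold formula $F_\phi$ such that every profile satisfying $F_\phi$ has weight at least $A$. Moreover, those of weight exactly $A$ are the profiles $x^{\bar a}$ with $\bar a\models\phi$.
\end{lem}

\begin{proof}
For each $j$ and each $1\le h\le A_j$, take the clause
\[
[x_{2j-1}\ge h]\lor[x_{2j}\ge A_j-h+1].
\]
For fixed $j$, these clauses together say that $x_{2j-1}+x_{2j}\ge A_j$. So the weight is at least $A$, with equality exactly for the profiles $x^{\bar a}$.

Next, consider a clause of $\phi$, and let $J$ be the set of the at most three groups containing its variables. For each of the at most $(m+1)^3$ tuples $(c_j)_{j\in J}$ that falsify it, add the clause
\[
\bigvee_{j\in J}\big([x_{2j-1}\ge c_j+1]\lor[x_{2j}\ge A_j-c_j+1]\big),
\]
leaving out literals with threshold $A_j+1$. As $A_j\ge1$, some literal remains. The profile $x^{\bar a}$ satisfies this clause if and only if $a_j\neq c_j$ for some $j\in J$.
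\end{proof}

\paragraph*{From Profiles to Walks.}
An \emph{excursion} is a non-empty walk within one leg that starts and ends in the body and has no inner vertex there. Each edge of $L_{i,h}$ lies on an excursion of length $O(m)$ inside $L_{i,h}$, obtained from shortest paths from and to the body. So $[x_i\ge h]$ holds for the profile of $X$ exactly when $X$ contains each of at most $m$ given excursions.

By distributivity, we can thus rewrite $F_\phi$ in time $\poly(m)$ as a non-empty conjunction of \emph{excursion clauses}. Each of these lists one to six excursions in active legs, and says that $X$ contains at least one of them.

A path query has no disjunction, so we must obtain it from the instance. We use a parity argument: the reserved legs will be able to skip any text, but only two letters at a time.

\begin{lem}\label{lem:encode}
Let $p\ge0$ be an integer and $K=2p(4m^2+5)$. In time $\poly(m,p)$ we can compute a subdivision $H'$ of $H$ labelled with two labels, and a $\owp$ $G$, with the following properties. Here $n_0=m^{O(1)}$ does not depend on $p$.
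\begin{enumerate}
\item[(a)] $\gsize{G}+\gsize{H'}\le(K+1)\,m^{O(1)}$.
\item[(b)] Each layer has at least $K$ edges in $H'$. Any $k$ layers, together with all edges that are in no layer, have at most $n_0+kK$ edges.
\item[(c)] If a set $X$ of edges of $H'$ satisfies $G$, then its profile satisfies $F_\phi$. The converse holds if $X$ contains all edges that are in no layer.
\end{enumerate}
\end{lem}

\begin{proof}
The labels are $\circ$ and $\bullet$. Choose a shortest excursion in each reserved leg; its inner vertices are distinct.

\emph{The hub.}
Add two of these $19$ excursions to the body. Closing each of them by a shortest path in $B$ gives two simple cycles $Z_1,Z_2$, and $Z_1$ has an edge that is not in $Z_2$. Subdivide that edge into at most $|Z_2|$ edges so that the two cycle lengths become coprime. Call the enlarged body the \emph{hub}, and label all its edges $\circ$.

The hub is strongly connected and aperiodic, with at most $2m$ vertices. By Wielandt's theorem~\cite{W50}, in such a graph on $k$ vertices, any two vertices are joined by walks of every length at least $(k-1)^2+1$. So any two hub vertices, equal or not, are joined by a hub walk of length exactly $M=4m^2$.

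\emph{Letters.}
Give the five letters $0$, $1$, $\langle$, $\rangle$, $\#$ the values $\len=5,6,7,8,9$, in this order. Encode a non-empty word over these letters by
\[
\enc(\gamma_1\cdots\gamma_k)=\bullet^{\len(\gamma_1)}\circ^M\bullet^{\len(\gamma_2)}\circ^M\cdots\circ^M\bullet^{\len(\gamma_k)}.
\]

\emph{The instance.}
Give the edges of active legs distinct binary identifiers of the same positive even length. For such an edge $e$, let $w_e$ be the concatenation of:
\begin{itemize}
\item the letter $\langle$, if the source of $e$ is in the body;
\item the identifier of $e$;
\item the word $0^{2p}$, if $e$ is marked;
\item the word $0\rangle$, if the target of $e$ is in the body.
\end{itemize}
Subdivide $e$ into a path spelling $\enc(w_e)$, followed by $\circ^M$ if the target of $e$ is not in the body. For an excursion $\rho=e_1\cdots e_k$ in an active leg, put $w_\rho=w_{e_1}\cdots w_{e_k}$. The subdivided excursion spells $\enc(w_\rho)$. The word $w_\rho$ has odd length, starts with $\langle$, ends with $\rangle$, and has no other bracket. It determines $\rho$, as we see by reading the identifiers from left to right.

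The other $17$ chosen excursions are the \emph{helpers}. Assign to them the $16$ words of length two over $\{0,1,\langle,\rangle\}$ and the word $\#\#$. Subdivide each helper so that it spells the encoding of its word. This is possible because the helper has at most $m<M$ edges.

Finally, every remaining edge of $H$ becomes a path spelling $\bullet^{10}$.

\emph{The query.}
For an excursion clause listing $\rho_1,\dots,\rho_k$, form the word
\[
\beta=w_{\rho_1}\,0\,w_{\rho_2}\,0\cdots0\,w_{\rho_k},
\]
which has odd length. Let $\beta_1,\dots,\beta_z$ be these words for all the clauses, and set
\[
W=\#\#\,\beta_1\,\#\#\cdots\#\#\,\beta_z\,\#\#,\qquad G=\circ\;\enc(W)\;\circ.
\]
The padding $0^{2p}$ adds exactly $K$ edges to each layer. So (a) and (b) hold, with $n_0$ the size of $H'$ for $p=0$. We now prove (c).

Suppose that $X$ contains the hub and the helpers, and that its profile satisfies $F_\phi$. In each clause, choose an excursion $\rho$ contained in $X$. The parts of $\beta$ before and after $w_\rho$ have even length. So $W$ is a concatenation of helper words and of the chosen words $w_\rho$. The encoding of each factor is spelled by a walk in $X$ from the hub to the hub. Join these walks by hub walks of length $M$, and add a hub edge at each end. The resulting walk spells $G$.

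Conversely, let $\omega$ be a walk in $X$ spelling $G$. It starts and ends with $\circ$, so if it touched an edge of one of the paths $\bullet^{10}$, it would traverse the whole path. Since $G$ has no factor $\bullet^{10}$, we may delete these paths. The remaining $\bullet$-edges form \emph{segments}, one for each occurrence of a letter in the words $w_e$ and the helper words. The inner vertices of segments have in-degree and out-degree one. So each maximal run of $\bullet$-edges in $\omega$ consists of whole segments. A run has length at most $9$ and a segment has length at least $5$, so each run is a single segment, for the same letter.

Contract all $\circ$-edges, and replace each segment by one edge carrying its letter. The hub becomes a vertex $\star$, each helper becomes a cycle of length two through $\star$, and each edge $e$ of an active leg becomes a path spelling $w_e$. The walk $\omega$ becomes a walk spelling $W$. The letter $\#$ occurs only on one helper, so this walk is at $\star$ whenever it is between $\#$ and a different letter. Each $\beta$ is therefore read along a closed walk at $\star$, which splits into helpers and excursions of active legs.

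Since $|\beta|$ is odd, at least one excursion $\rho$ occurs. The positions of the brackets force $w_\rho$ to be one of the words $w_{\rho_i}$ in $\beta$, so $\rho=\rho_i$. Finally, $\omega$ enters each subdivided edge of $\rho$ and later reaches a helper, so it traverses that edge in full. Thus $X$ contains $\rho_i$, and every clause is satisfied.
\end{proof}

It remains to make layers so unlikely that the profiles of least weight dominate the probability. This is a familiar way to reduce optimization to approximate counting~\cite{JVV86}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $H\in\Hmc$ have $\kappa(H)\ge1$, and let $\phi$ be a 3-CNF on at most $\kappa(H)$ variables. Apply Lemma~\ref{lem:encode}, and give every edge probability $1/2$. We have $H'\in\Hmc$. Let $y$ be the probability of $G$.

If $\phi$ is satisfiable, then some profile of weight $A$ satisfies $F_\phi$, so (b) and (c) give $y\ge2^{-n_0-AK}$. If $\phi$ is unsatisfiable, then $G$ can only hold when at least $A+1$ layers are entirely present. A union bound over sets of layers then gives $y\le2^{m-(A+1)K}$.

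By (a), we can choose $p=m^{O(1)}$, with the exponent depending on $\epsilon$, so that $n_0+m<K/4$ and $n^{1-\epsilon}\le K/4$. A successful $2^{n^{1-\epsilon}}$-approximation then returns more than $2^{-AK-K/2}$ in the first case, and less in the second. So, given $H$, we can decide satisfiability on $\kappa(H)$ variables in randomized time $\poly(m)$. Amplifying the success probability and fixing the random bits yields circuits of size $\poly(m)$.

Since $\Hmc$ is not tame, $\kappa(H)/\log(\gsize{H}+1)$ is unbounded on $\Hmc$. So we obtain circuits of size $2^{o(N)}$ for an infinite sequence of values $N=\kappa(H)$, which contradicts Hypothesis~\ref{hyp:eth}.

For the last statement, note that $\kappa(H_k)\ge k/48-O(\log k)$. The reduction then runs in polynomial time and gives $\NP\subseteq\mathsf{BPP}$, hence $\RP=\NP$.
\end{proof}

\section{DNNF Lower Bounds}\label{sec:dnnf}

We next turn the same encoding into an unconditional bound.

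\begin{prop}\label{prop:dnnf}
There are constants $c,\delta>0$ with the following property. Every digraph $H$ has a subdivision $H'$, labelled with two labels, and a $\owp$ $G$ with $\gsize{G}+\gsize{H'}\le(m+1)^c$, such that every DNNF for the provenance of $G$ on $H'$ has size at least $s(H)^\delta/(m+1)^c$.
\end{prop}

In particular, a class closed under subdivision has polynomial-size DNNFs for all $\owp$ queries if and only if it is tame.

We keep the notation of Section~\ref{sec:hard}. Introduce a variable $z_{i,h}$ for each layer. The profile of a set $Z$ of these variables has $x_i=\max\{h: z_{i,1},\dots,z_{i,h}\in Z\}$. Let $f_\phi$ be the Boolean function that is true on $Z$ when this profile satisfies $F_\phi$.

The function $f_\phi$ stores each group of variables of $\phi$ in unary, so we cannot recover $\phi$ from it by substituting constants. A DNNF may also split the variables of one leg among different gates. The next lemma deals with both problems. Its first step, keeping only the terms of least size, is the lower envelope construction of Jerrum and Snir~\cite{JS82}.

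\begin{lem}\label{lem:lift}
If $\phi$ is satisfiable and $f_\phi$ has a DNNF of size $S$, then $\phi$ has a DNNF of size $O(mS)$.
\end{lem}

\begin{proof}
Let $Y_j$ be the set of variables of legs $2j-1$ and $2j$. For $0\le a\le A_j$, put
\[
T_j(a)=\{z_{2j-1,h}:h\le a\}\cup\{z_{2j,h}:h\le A_j-a\}.
\]
By Lemma~\ref{lem:formula}, the smallest sets satisfying $f_\phi$ are the sets $\bigcup_jT_j(a_j)$ with $\bar a\models\phi$. We call $a_j$ the \emph{value} of group $j$ in such a set. We will use the following fact:
\begin{equation}\tag{$*$}
\text{if $a\neq a'$, then the set $T_j(a)\setminus T_j(a')$ determines $a$.}
\end{equation}
Indeed, this set is a non-empty interval of one leg. It ends at index $a$ in leg $2j-1$ if $a>a'$, and at index $A_j-a$ in leg $2j$ otherwise.

Associate a family of sets of variables with each gate. Take $\{\{z\}\}$ for a positive literal $z$, take $\{\emptyset\}$ for a negative literal or the constant $1$, and take the empty family for the constant $0$. At an $\lor$-gate, take the union of the families of the inputs. At an $\land$-gate, take all unions of one member per input. Every set satisfying $f_\phi$ contains a member of the output family. By decomposability, every such member satisfies $f_\phi$.

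Let $\mathcal{A}(g)$ consist of the smallest members of the family of gate $g$. Delete the gates with an empty family. At each $\lor$-gate, remove the input wires that contribute no smallest member. Then delete the gates with no path to the output gate $o$. The families $\mathcal{A}(g)$ now obey the same recurrences, and $\mathcal{A}(o)$ consists of the smallest sets satisfying $f_\phi$.

A \emph{context} for $g$ is a set $\gamma$ such that, for every $\alpha\in\mathcal{A}(g)$, we have $\alpha\cap\gamma=\emptyset$ and $\alpha\cup\gamma\in\mathcal{A}(o)$. The empty set is a context for $o$. A context for an $\lor$-gate is a context for each of its inputs. A context for an $\land$-gate becomes a context for one input when we add one member from each other input. So every gate has a context.

Say that group $j$ is \emph{open} at $g$ if $\alpha\cap Y_j$ is not the same for all $\alpha\in\mathcal{A}(g)$.

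\begin{clm}
If $j$ is open at $g$ and $\alpha\in\mathcal{A}(g)$, then the value of group $j$ in $\alpha\cup\gamma$ is the same for all contexts $\gamma$ for $g$.
\end{clm}

\begin{proof}
Choose $\alpha'\in\mathcal{A}(g)$ that differs from $\alpha$ on $Y_j$. Let $a$ and $a'$ be the values of group $j$ in $\alpha\cup\gamma$ and $\alpha'\cup\gamma$. They are distinct, and $T_j(a)\setminus T_j(a')=(\alpha\setminus\alpha')\cap Y_j$ does not depend on $\gamma$. We conclude by~($*$).
\end{proof}

Call this value $\val_j(g,\alpha)$. For fixed $g$, it depends only on $\alpha\cap Y_j$. If $j$ is open at an input of $g$, then it is open at $g$. In that case the values at the two gates agree, because contexts for $g$ yield contexts for the input.

For each gate $g$ we build a DNNF gate $\tilde g$. It mentions only variables of $\phi$ from the groups open at $g$, and it accepts exactly the assignments $(\val_j(g,\alpha))_{j\text{ open at }g}$ for $\alpha\in\mathcal{A}(g)$.
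\begin{itemize}
\item At a leaf no group is open, and we take $\tilde g=1$.
\item Let $g$ be an $\land$-gate. Each group open at $g$ is open at some input. It cannot be open at two. Otherwise we could fix a member for the first input, which fixes the value of the group, and still change the set on $Y_j$ through the second input. So we take for $\tilde g$ the conjunction of the new gates of the inputs, and this conjunction is decomposable.
\item Let $g$ be an $\lor$-gate with an input $g'$. If $j$ is open at $g$ but not at $g'$, then $\val_j(g,\alpha)$ is the same for all $\alpha\in\mathcal{A}(g')$. Conjoin $\tilde g'$ with the literals that express these constant values. We take for $\tilde g$ the disjunction of the results over all inputs $g'$.
\end{itemize}
Finally, conjoin $\tilde o$ with the literals for the constant values of the groups that are not open at $o$. The resulting DNNF computes $\phi$, once the unused variables are replaced by constants. Each original wire, and the output, costs at most $\sum_jb_j\le m$ new literals.
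\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dnnf}]
If $\kappa(H)$ is below a fixed constant, then $s(H)\le(m+1)^{O(1)}$, and the claim is trivial for large enough $c$. Otherwise, let $\phi$ be given by Theorem~\ref{thm:cnf} for $N=\kappa(H)$. It is monotone, hence satisfiable. Apply Lemma~\ref{lem:encode} with $p=0$.

Take a DNNF of size $S$ for the provenance. In each layer, rename one edge of $H'$ to $z_{i,h}$, and set all other edges of $H'$ to $1$. By property (c), we obtain a DNNF for $f_\phi$. Lemma~\ref{lem:lift} gives $2^{\delta_0\kappa(H)}\le O(mS)$. The claim follows with $\delta=\delta_0/48$.
\end{proof}

\section{Consequences}\label{sec:cons}

\paragraph*{DAG-Width.}
We first return to the question of~\cite{ABGM25}.

\begin{cor}\label{cor:oneedge}
Let $\Hmc$ be the class of digraphs of treewidth at most two and total degree at most three that can be made acyclic by deleting one edge. Unless $\RP=\NP$, for every $\epsilon>0$, $\phoml(\owp,\Hmc)$ has no $2^{n^{1-\epsilon}}$-approximation, even with two labels and all probabilities equal to $1/2$.
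\end{cor}

\begin{proof}
Let $H_k$ be the directed cycle $v_0\to v_1\to\dots\to v_{3k-1}\to v_0$ with the chords $v_{3i}\to v_{3i+2}$ for $0\le i<k$. It is outerplanar, it has total degree at most three, and all its cycles use the edge $(v_{3k-1},v_0)$. So all subdivisions of $H_k$ are in $\Hmc$. The long cycle with any subset of the chords is a strong set, so $s(H_k)\ge2^k$. Apply Theorem~\ref{thm:hard} to the class of these subdivisions.
\end{proof}

These graphs have DAG-width at most two, since DAGs have DAG-width one and adding a vertex increases it by at most one. More generally, the corollary rules out every width measure that is bounded on DAGs with one extra edge.

\paragraph*{Other Classes.}
A \emph{bidirected} graph is obtained from an undirected graph by replacing each edge with two opposite edges. The bidirected cycle of length $k\ge3$ has $s(H)\ge2^k$: take all clockwise edges and any subset of the others. The bidirected star with $k$ leaves has $s(H)=2^k$. So Theorem~\ref{thm:hard} gives the last two rows of Table~\ref{tab:classes}. The remaining rows come from the upper bound.

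\begin{cor}
For every constant $k$, $\phoml(\owp,\Hmc)$ and $\pqe(\rpq,\Hmc)$ admit an FPRAS if each strong component of each graph in $\Hmc$ either is a subdivision of a bidirected tree with at most $k$ leaves, or has at most $k\log m$ more edges than vertices.
\end{cor}

\begin{proof}
In a component of the first kind, a strong set corresponds to a subtree, which is determined by its at most $k$ leaves. Now consider a component with $t$ more edges than vertices. Suppressing its vertices of total degree two leaves a single loop or a multigraph with at most $3t$ edges. So it has at most $2^{3t}$ strong sets. Hence $\Hmc$ is tame, and Proposition~\ref{prop:upper} applies.
\end{proof}

For trees with $k$ leaves, our circuits have size $(\gsize{G}+\gsize{H})^{O(k)}$, and this is optimal up to the constant in the exponent. Indeed, the bidirected tree made of $k$ paths of length $\ell$ with a common end has $m=2k\ell$ and $s(H)\ge(\ell+1)^k$. For large fixed $k$, Proposition~\ref{prop:dnnf} then gives a lower bound of $(\gsize{G}+\gsize{H'})^{\Omega(k)}$ as $\ell$ grows.

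\paragraph*{The Role of Subdivision.}
The closure condition in Theorem~\ref{thm:hard} cannot be removed.

\begin{exa}\label{exa:star}
Bidirected stars are not tame, yet $\phoml(\owp,\Hmc)$ can be solved exactly in polynomial time on them. Let the \emph{type} of a leaf be the pair of labels on its two edges. A match starts either at the centre or at a leaf. In each of these two cases, the query asks for a leaf with both edges present in each of certain types. It may also ask for one edge with a given label entering the centre, and one with a given label leaving it. Reading the edges leaf by leaf and type by type, we can check all this with constantly many bits of memory. The probability then follows by dynamic programming.
\end{exa}

\section{Regular Path Queries}\label{sec:rpq}

We used subdivision only to encode disjunctions, labels and small probabilities. If the query is an RPQ and the signature and probabilities are part of the input, then the graph can be left as it is. Unlike~\cite[Section~7]{ABGM25}, we stay in combined complexity.

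\begin{thm}\label{thm:rpq}
Let $\Hmc$ be any class of digraphs. If $\Hmc$ is tame, then $\pqe(\rpq,\Hmc)$ admits an FPRAS, and DNNFs for provenance can be computed in polynomial time. Otherwise, RPQ provenance on $\Hmc$ has no DNNFs of size polynomial in $\gsize{Q}+\gsize{H}$. In that case, under Hypothesis~\ref{hyp:eth}, $\pqe(\rpq,\Hmc)$ also has no $2^{n^{1-\epsilon}}$-approximation for any $\epsilon>0$.
\end{thm}

\begin{proof}
The tame case is Proposition~\ref{prop:upper}. For the other case, take $H$, $\phi$ and the excursion clauses as in Section~\ref{sec:hard}. Give each edge of $H$ its own label, so that walks can be identified with words. Fix a vertex $r$ of the body, and extend each excursion in a clause to a closed walk at $r$, using shortest paths in the body.

Each clause now gives a set of at most six words. Let $Q$ be the concatenation of these finite languages; it has an automaton of size $\poly(m)$. If $X$ satisfies $Q$, then its profile satisfies $F_\phi$. The converse holds when $X$ contains the body.

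Setting all unmarked edges to $1$ turns the provenance of $Q$ into $f_\phi$. So Lemma~\ref{lem:lift} and Theorem~\ref{thm:cnf} give a DNNF lower bound of $s(H)^\delta/(m+1)^{O(1)}$, which is superpolynomial on $\Hmc$.

Next, give probability $2^{-K}$ to the marked edges and probability $1$ to all others, for an even integer $K>0$. The input has length at most $Km^{O(1)}$. The probability of $Q$ is at least $2^{-AK}$ if $\phi$ is satisfiable, and at most $2^{m-(A+1)K}$ otherwise. We conclude exactly as in the proof of Theorem~\ref{thm:hard}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have shown that the FPRAS for labelled path queries extends from DAGs to all classes with polynomially many strong sets. Under Hypothesis~\ref{hyp:eth}, it extends to no other class that is closed under subdivision. The same boundary holds unconditionally for DNNF provenance, and for RPQs it applies to arbitrary classes.

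Three questions remain. First, we have not classified one-way path queries on classes that are not closed under subdivision, and Example~\ref{exa:star} shows that a different criterion is needed there. Second, our bounds on DNNF size match only up to a polynomial, and we do not know the right exponent of $s(H)$. Third, our lower bounds use two labels, so they say nothing about the unlabelled case, which was also raised in~\cite{ABGM25}.

\appendix

\section{Proof of Theorem~\ref{thm:wmc}}\label{apx:weights}

\begin{proof}
We simulate probabilities by comparators, as is done for decision diagrams in~\cite[Appendix~A]{ABGM25}. We may assume that $\epsilon<1$. Replace the variables of probability $0$ or $1$ by constants. Suppose that $k\ge1$ variables remain, since otherwise we just evaluate the circuit. Put $\eta=\epsilon/(4k)$.

Round each probability $p_v$ down to $p'_v=c_v/2^t$, with $c_v$ an integer and $p'_v\ge(1-\eta)p_v$. A value of $t$ polynomial in the input length and in $\log(1/\eta)$ suffices. Let $y$ and $y'$ be the probabilities that the circuit is true before and after rounding.

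We can sample from the rounded distribution by sampling from the original one and then switching off each true variable $v$ with probability $1-p'_v/p_v\le\eta$. The circuit is monotone, so
\[
(1-\epsilon/4)\,y\le(1-\eta)^k\,y\le y'\le y.
\]
Now replace each variable $v$ by a DNNF of size $O(t)$, on $t$ fresh bits, which tests whether these bits encode an integer less than $c_v$. The result is a DNNF on $kt$ variables with exactly $2^{kt}y'$ satisfying assignments. Applying the FPRAS of~\cite[Theorem~2]{MC26} with error $\epsilon/4$ and dividing by $2^{kt}$ gives the required estimate of $y$.
\end{proof}

\end{document}
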